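# A short proof of global convergence for the Deng–Wan three-term conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Wan stated two global convergence theorems for their three-term conjugate gradient algorithm with the standard Wolfe line search. Both assume a bounded level set and a Lipschitz continuous gradient. One further assumes uniform convexity, and the other a positive lower bound on $y_k^Ts_k$, where $s_k$ is the step and $y_k$ is the change in the gradient. We derive both from one completed square and one telescoping inequality, with the stronger conclusion that the squared gradient norms are summable. No outside convergence result is used. A separate short argument shows that the gradients tend to zero for every continuously differentiable convex function with a bounded level set.

**Keywords:** unconstrained optimization; conjugate gradient method; sufficient descent; global convergence

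**AMS Subject Classifications:** 90C30; 65K05

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. A line search method starts at a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k \tag{2}$$

from a direction $d_k$ and a stepsize $\alpha_k>0$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

Classical conjugate gradient methods form $d_{k+1}$ from $g_{k+1}$ and $s_k$. Many three-term methods also use $y_k$, among them the memoryless BFGS method of Shanno [1] and the methods of Andrei [2,3]. The algorithm ITTCG of Deng and Wan [4] keeps the third term only when it helps descent, and includes a test for restarting along $-g_{k+1}$.

For a bounded level set and a Lipschitz continuous gradient, the main results of [4] are the following.

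- If $f$ is uniformly convex near the level set, then $\lim\|g_k\|=0$ [4, Theorem 3.1].
- If $y_k^Ts_k\ge c>0$ for all large $k$, then $\liminf\|g_k\|=0$ [4, Theorem 3.2].

The only earlier proof of these results known to us is the original one. It establishes descent, a lower bound for the stepsize and the Zoutendijk condition. It then estimates two scalar coefficients, separately for each theorem, and invokes the criterion that $\sum\|d_k\|^{-2}=\infty$ implies $\liminf\|g_k\|=0$. That criterion is quoted without proof from the theory of the strong Wolfe search, although the algorithm uses the standard search.

The closest related analysis is that of Hager and Zhang [5, Theorems 1.1 and 2.2], for a two-term method on strongly convex functions. They prove sufficient descent, bound the stepsize, sum a Zoutendijk-type series, and estimate the conjugate parameter to obtain $\|d_k\|\le C\|g_k\|$. We take from them the pairing of sufficient descent with this norm bound, and the quadratic inequality behind sufficient descent. The descent constant $3/4$ appears in the work of Dai and Kou [6], whose family contains the two-term part of ITTCG. Babaie-Kafaki [7] earlier repaired the convergence proof of a related method by establishing sufficient descent.

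Our proof is shorter than these arguments for three reasons.

1. We write the direction with the two rank-one matrices of the product form of the BFGS update (see [8]). Sufficient descent and the norm bound can then be read off, without estimating scalar coefficients. The restart is seen never to occur.
2. Both hypotheses of [4] imply $y_k^Ts_k\ge\mu\|s_k\|^2$ for some $\mu>0$ and all large $k$, so one argument covers both theorems.
3. We compare $\|g_k\|^2$ directly with $f_k-f_{k+1}$. This removes the Zoutendijk series, the quoted criterion and the passage from a lower limit to a limit.

Section 2 recalls the algorithm. Section 3 contains the proof, followed by an extension to convex functions. Section 4 concludes. As the algorithm is unchanged, we refer to [4] for numerical experiments.

## 2. Algorithm: the ITTCG method of Deng and Wan

The directions are $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}-\delta_ks_k+\eta_ky_k. \tag{3}$$

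With

$$\bar\delta_k=\left(1+\frac{\|y_k\|^2}{y_k^Ts_k}\right)\frac{s_k^Tg_{k+1}}{y_k^Ts_k}-\frac{y_k^Tg_{k+1}}{y_k^Ts_k}, \tag{4}$$

the coefficients are

$$\delta_k=\begin{cases}\bar\delta_k,&\text{if } g_{k+1}^T(g_{k+1}+\bar\delta_ks_k)>0,\\ 0,&\text{otherwise,}\end{cases}
\qquad
\eta_k=\begin{cases}\dfrac{s_k^Tg_{k+1}}{y_k^Ts_k},&\text{if }(g_{k+1}^Ts_k)(g_{k+1}^Ty_k)<0,\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$

For fixed $0<\rho\le\sigma<1$, each stepsize satisfies the standard Wolfe conditions

$$f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{6}$$

**Algorithm 2.1** (ITTCG [4])

*Step 1.* Given $x_0$, put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Find $\alpha_k>0$ satisfying (6), and form $x_{k+1}$ by (2).

*Step 4.* Form $d_{k+1}$ by (3)–(5), increase $k$ by one, and go to Step 2.

A positive stopping tolerance only truncates the sequence. We therefore consider infinite sequences throughout, so that $g_k\neq0$ for all $k$.

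When $y_k^Ts_k>0$, define

$$P_k=\frac{y_ks_k^T}{y_k^Ts_k},\qquad S_k=\frac{s_ks_k^T}{y_k^Ts_k}.$$

The matrix $S_k$ is positive semidefinite, and $P_k^TP_k=(\|y_k\|^2/y_k^Ts_k)S_k$. Hence (4) and (5) give, term by term,

$$\bar\delta_ks_k=(S_k+P_k^TP_k-P_k^T)g_{k+1},\qquad \eta_ky_k=\theta_kP_kg_{k+1}\quad\text{with }\theta_k\in\{0,1\}. \tag{7}$$

## 3. Global convergence

The assumptions are those of [4], except that the second is needed only on the level set itself.

**Assumption 3.1** *The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.*

**Assumption 3.2** *For some $L>0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ whenever $x,z\in\Omega$.*

Under Assumption 3.1 the set $\Omega$ is compact, so $f$ is bounded below. The following lemma needs neither assumption.

**Lemma 3.1** *For every $k\ge0$, Algorithm 2.1 satisfies $y_k^Ts_k>0$,*

$$-g_k^Td_k\ge\tfrac34\|g_k\|^2, \tag{8}$$

*and*

$$d_{k+1}=-(I-P_k^T-\theta_kP_k+P_k^TP_k+S_k)\,g_{k+1}. \tag{9}$$

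*Proof* Inequality (8) is true for $k=0$. If it is true for $k$, the second condition in (6) gives

$$y_k^Td_k\ge(1-\sigma)(-g_k^Td_k)\ge\tfrac34(1-\sigma)\|g_k\|^2>0, \tag{10}$$

so $y_k^Ts_k>0$. Abbreviate $g_{k+1}$ to $g$. By (7),

$$g^T(g+\bar\delta_ks_k)=\tfrac34\|g\|^2+\left\|P_kg-\tfrac12g\right\|^2+g^TS_kg\ \ge\ \tfrac34\|g\|^2>0. \tag{11}$$

Thus $\delta_k=\bar\delta_k$, and (9) follows from (3) and (7). Since $\eta_kg^Ty_k\le0$ by (5), inequality (11) also gives (8) for $k+1$. □

By (6) and (8), the values $f_k$ decrease, so all iterates lie in $\Omega$.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and let Algorithm 2.1 generate $\{x_k\}$. If there is $\mu>0$ such that*

$$y_k^Ts_k\ge\mu\|s_k\|^2\quad\text{for all large }k, \tag{12}$$

*then $\sum_k\|g_k\|^2<\infty$, and hence $\lim_{k\to\infty}\|g_k\|=0$. Condition (12) holds in each of the following cases:*

*(a) for some $\mu>0$, $(g(x)-g(z))^T(x-z)\ge\mu\|x-z\|^2$ for all $x,z\in\Omega$;*

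*(b) for some $c>0$, $y_k^Ts_k\ge c$ for all large $k$.*

*Proof* In case (a), take $x=x_{k+1}$ and $z=x_k$ to get (12). In case (b), take $\mu=c/D^2$, where $D$ is the diameter of $\Omega$.

Now assume (12). Since $\|y_k\|\le L\|s_k\|$, we have $\|P_k\|\le L/\mu$ and $\|S_k\|\le1/\mu$ for large $k$. So (9) gives

$$\|d_k\|\le C\|g_k\|\quad\text{for large }k,\qquad C=(1+L/\mu)^2+1/\mu. \tag{13}$$

For these $k$,

$$\tfrac34(1-\sigma)\|g_k\|^2\le y_k^Td_k\le L\alpha_k\|d_k\|^2\le LC^2\alpha_k\|g_k\|^2\le\frac{4LC^2}{3\rho}(f_k-f_{k+1}). \tag{14}$$

The four steps use, in order, (10), Assumption 3.2, (13), and the first condition in (6) together with (8). The right-hand side telescopes and $f$ is bounded below, so $\sum_k\|g_k\|^2<\infty$. □

Cases (a) and (b) contain Theorems 3.1 and 3.2 of [4], respectively, and their proof is now complete. The first two steps of (14) are the classical use of the curvature condition, going back to Wolfe [9].

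*Remark 3.1* The proof also covers two variants found in [4].

- The decrease condition printed in [4, (19)] omits the factor $\alpha_k$, although the proof of Lemma 3.4 there includes it. We have used the standard form. Lemma 3.1 does not depend on this condition, so the printed form would give $f_k-f_{k+1}\ge\frac34\rho\|g_k\|^2$ and the same conclusion at once.
- The implementation in [4, Remark 3.3] switches to the two-term direction or to $-g_{k+1}$ when $y_k^Ts_k$ is very small. Both directions satisfy (8) and, under (12), also (13). Hence (14) is unaffected.

*Remark 3.2* In case (b), the conclusion gives $y_k^Ts_k\le D(\|g_{k+1}\|+\|g_k\|)\to0$. Thus, under Assumptions 3.1 and 3.2, no infinite run actually satisfies the hypothesis of [4, Theorem 3.2]. Condition (12) avoids this defect. It holds, for example, when the iterates for a nonconvex function eventually stay in a ball on which the function is uniformly convex.

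The next result is an addition and plays no part in the proof above. It shows that for convex functions neither uniform convexity nor Assumption 3.2 is needed. The idea that a small change in the gradient makes the conjugate parameter small comes from Powell [10]; see also Shanno [11] and Gilbert and Nocedal [12]. Li, Ni and Zhang [13] avoid Lipschitz continuity for a different method by capping that parameter.

**Theorem 3.2** *Let $f$ be convex and continuously differentiable on $\mathbb R^n$, let Assumption 3.1 hold, and let Algorithm 2.1 generate $\{x_k\}$. Then $f_k\to\min f$ and $\|g_k\|\to0$.*

*Proof* We first show that $y_k\to0$. The values $f_k$ converge, so $g_k^Ts_k\to0$ by (6) and (8). Every cluster point $(u,v)$ of $\{(x_k,x_{k+1})\}$ therefore satisfies $f(u)=f(v)$ and $g(u)^T(v-u)=0$. The convex function $x\mapsto f(x)-g(u)^Tx$ is minimal at $u$ and has the same value at $v$. Its gradient thus vanishes at $v$, which means $g(v)=g(u)$. Compactness of $\Omega$ and continuity of $g$ give $y_k\to0$.

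Suppose that $\liminf\|g_k\|>0$. By (10), there is $m>0$ with $y_k^Td_k\ge m$ for all $k$. Also by (10), the numbers

$$t_k=\frac{s_k^Tg_{k+1}}{y_k^Ts_k}=1+\frac{g_k^Td_k}{y_k^Td_k}$$

lie in $[-\sigma/(1-\sigma),1]$. Formula (9) reads

$$d_{k+1}=(-g_{k+1}-t_ks_k+\theta_kt_ky_k)+\frac{y_k^T(g_{k+1}-t_ky_k)}{y_k^Td_k}\,d_k.$$

The first bracket is bounded, and the coefficient of $d_k$ tends to zero. Hence $\|d_{k+1}\|\le K+\frac12\|d_k\|$ for some constant $K$ and all large $k$, so $\{d_k\}$ is bounded. Then $y_k^Td_k\to0$, contradicting $y_k^Td_k\ge m$.

Therefore some cluster point of $\{x_k\}$ is stationary, and by convexity it is a minimizer. Since $f_k$ decreases, $f_k\to\min f$. Every cluster point is then a minimizer, and compactness gives $g_k\to0$. □

## 4. Conclusion

In matrix form, the ITTCG direction satisfies the sufficient descent condition by completion of a square. Under a bounded level set, a Lipschitz continuous gradient and condition (12), the same form bounds the direction by a multiple of the gradient norm. The single chain (14) then yields both convergence theorems of Deng and Wan, with $\sum\|g_k\|^2<\infty$ and only the standard Wolfe conditions. For continuously differentiable convex functions, a bounded level set alone ensures that the gradients tend to zero.
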